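\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lf}{\lambda_f}
\newcommand{\ty}{\tilde y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}

\title{Convergence of Fair Matrix Factorisation from Every Start,\\
with a Sharp Step Size and a Near-Optimal Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness-aware recommenders need training algorithms whose parameters can be
set safely in advance. The method fiADMM of Togashi and Abe scales as well as
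implicit alternating least squares, but its convergence theorem assumes bounded
iterates, and the admissible parameters depend on the assumed bounds. This study
removes that assumption without changing the algorithm. We prove that the whole
sequence converges to a stationary point from every initial state, under
conditions computable in one pass over the data. The step size may be any
$\gamma<2/M$ for an explicit constant $M$, and $2/M$ cannot be increased. With
$n$ users, fairness weight $\lf$ and $\gamma=1/M$, every penalty above
$M\min\{4\lf,18n\}$ suffices. The required penalty therefore stays bounded as
$\lf\to\infty$, whereas the known condition is quadratic in $\lf$.
Non-convergent orbits show that, for all $n$ and $\lf\ge1$, this threshold is
optimal in the worst case up to a factor of seven.
\end{abstract}

\section{Introduction}
A recommender system decides how attention is shared among items, and its
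operator may have to adjust that allocation. In a regularised model, this means
retraining with several values of a fairness weight. A convergence guarantee is
most helpful here if it says, before training, which optimisation parameters
are safe for all those values.

Togashi and Abe~\cite{TA} added an item fairness regulariser to implicit
alternating least squares (iALS)~\cite{HKV} and solved the resulting problem by a
three-block alternating direction method of multipliers (ADMM). Their method,
fiADMM, was later published with Saito under the name exADMM~\cite{TAS}. Both
papers prove that the augmented Lagrangian converges and that the residuals and
gradients vanish, provided the iterates are bounded.

That guarantee is hard to apply. Its conditions on the step size $\gamma$ and
the penalty $\rho$ involve bounds on a run which itself depends on $\gamma$ and
$\rho$. For given bounds, the step size shrinks like $n^{-1/2}$ in the number of
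users, and the penalty grows like $\lf^2$ in the fairness weight. Convergence of
the factors themselves is not asserted.

We prove that fiADMM converges from every initial state under explicit
conditions on the data. The factor $n^{-1/2}$ disappears, and the penalty need
only exceed the smallest of three thresholds. The first is linear in $\lf$, the
second is independent of $\lf$, and the third tends to zero as users are added
with the other constants fixed. Every run covered by the earlier theorem is also
shown to converge. Finally, we construct non-convergent runs which show that
the step size bound is sharp and that the worst-case penalty is determined up to
an absolute constant.

\section{Preliminary}
\subsection{Fair Implicit ADMM (fiADMM)}
Let $R\in\{0,1\}^{n\times m}$ be a non-zero feedback matrix for $n$ users and
$m$ items, and let $n_j=\sum_iR_{ij}$. The factors $U\in\R^{n\times d}$ and
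$V\in\R^{m\times d}$ have rows $u_i$ and $v_j$. Unmarked norms are Euclidean or
Frobenius norms. The iALS loss is
\[
L(V,U)=\tfrac12\|R\odot(R-UV^\top)\|^2+\tfrac{\alpha_0}2\|UV^\top\|^2
+\tfrac12\|\Lambda_U^{1/2}U\|^2+\tfrac12\|\Lambda_V^{1/2}V\|^2,
\]
where $\alpha_0>0$ and $\Lambda_U,\Lambda_V$ are diagonal with positive entries
$\lambda_U^{(i)},\lambda_V^{(j)}$. Put $W_{ij}=R_{ij}+\alpha_0$ and
$\|X\|_W^2=\sum_{i,j}W_{ij}X_{ij}^2$. Then
\[
\nabla_UL(V,U)=\bigl(W\odot(UV^\top)-R\bigr)V+\Lambda_UU .
\]
With the mean user $t=U^\top\one/n$ and a weight $\lf>0$, the fair objective is
\[
F(V,U)=L(V,U)+\tfrac{\lf}2\|Vt\|^2 .
\]
fiADMM introduces a copy $s$ of $t$ and a scaled multiplier $w$. Writing
$z=(V,U,s,w)$, $y=\rho w$, $r=t-s$ and $B=\lf V^\top V$, the augmented
Lagrangian is
\[
L_\rho(z)=L(V,U)+\tfrac{\lf}2\|Vs\|^2+\ip yr+\tfrac\rho2\|r\|^2 .
\]
One epoch minimises over $V$, takes a proximal gradient step in $U$, minimises
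over $s$, and updates the multiplier. Each subproblem is strongly convex. With
$\Delta x^k=x^k-x^{k-1}$, the epoch is thus the unique solution
of\footnote{These are the updates derived in the text of \cite{TA,TAS}. The
pseudocode there has $t-w$ in the $s$ step where the derivation has $t+w$.}
\begin{gather}
V^{k+1}=\argmin_V\ L(V,U^k)+\tfrac{\lf}2\|Vs^k\|^2,\label{eq:V}\\
\tfrac1\gamma\Delta U^{k+1}+\nabla_UL(V^{k+1},U^k)
+\tfrac1n\one\bigl(y^k+\rho(t^{k+1}-s^k)\bigr)^\top=0,\label{eq:U}\\
B^{k+1}s^{k+1}=y^{k+1},\qquad \Delta w^{k+1}=r^{k+1}.\label{eq:s}
\end{gather}
The initial state is $(U^0,s^0,w^0)$. Since $V^0$ is never read, we set $V^0=0$.
We also set $\Delta s^0=0$. A \emph{standard start} has $s^0=t^0$ and $w^0=0$, as
in~\cite{TA}, with $U^0$ arbitrary.

\subsection{Boundedness Issue in Non-Convex ADMM}
To our knowledge, the best guarantee for this iteration is
\cite[Theorem~3.1]{TAS}, which first appeared in~\cite{TA}.\footnote{The
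statement in \cite{TA} has $\sqrt m$ in the step size, while its proof and
\cite{TAS} have $\sqrt n$. Our comparison applies to both.} It assumes
$\|V^k\|^2\le C_V$, $\|U^k\|^2\le C_U$ and $\|s^k\|^2\le C_s$ for all $k$, and
requires
\begin{equation}\label{eq:old}
\rho\ge\max\Bigl\{\frac{24\lf^2C_VC_s}{\underline\lambda_V},\
\frac12+\sqrt{\frac14+6\lf^2C_V^2}\Bigr\},\qquad
\gamma\le\frac1{\sqrt n\,((1+\alpha_0)C_V+\bar\lambda_U)+1},
\end{equation}
where $\bar\lambda_U=\max_i\lambda_U^{(i)}$ and
$\underline\lambda_V=\min_j\lambda_V^{(j)}$.

The standard analysis of non-convex ADMM bounds the multiplier increment through
a Lipschitz gradient in the last block, and takes $\rho$ large relative to the
Lipschitz constant~\cite{HLR,LP,WYZ,LSG}. Themelis and Patrinos~\cite{TP} give
tight thresholds of this kind for two separable blocks. In fiADMM, the objective
is a coupled quartic with no globally Lipschitz gradient, and the Hessian $B$ of
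the last block carries the factor $\lf$.

Recent extensions do not cover this setting either. Liu~\cite{Liu} treats three
coupled blocks but assumes that the block Lipschitz constants remain bounded
along the run. Li, Zhu and Li~\cite{LZL} exclude strict saddles as limits of a
Bregman ADMM, leaving convergence to a separate argument. Lin et al.~\cite{LYCM}
prove boundedness and convergence with a fixed penalty and a non-smooth last
block. Their objective is separable across blocks and satisfies global
Lipschitz conditions, and on unbounded domains their threshold may depend on the
size of the initial state.

We use several established ideas. The step-by-step descent estimate follows
\cite{HLR,LSG,TA}, and adding correction terms to $L_\rho$ is common
practice~\cite{LSG}. The intermediate multiplier $\ty$ below is familiar from
convex ADMM~\cite{HY}, and the associated intermediate residual is central
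to~\cite{LYCM}. The passage from descent to convergence of the sequence is the
\L ojasiewicz argument of Attouch and Bolte~\cite{AB}.

\section{Proposed Analysis}
\subsection{Problem Setting}
We seek conditions on $\gamma$ and $\rho$ that involve neither the run nor its
initial state. They are expressed through
\[
\kappa=\sum_{j=1}^m\frac{n_j}{\lambda_V^{(j)}},\qquad
C=\frac{\kappa}{4(1+\alpha_0)},\qquad
M=\frac\kappa4+\bar\lambda_U,\qquad
\delta=\frac1\gamma-\frac M2 .
\]
For $0<\gamma<2/M$ we have $\delta>0$, and we define
\[
\rho_1=4\lf C,\qquad
\rho_2=n\Bigl(\frac4{\gamma^2\delta}+\frac{5\kappa}2\Bigr),\qquad
\rho_3=K+\sqrt{\frac{K\lf C}2},
\]
where
\[
K=\frac{\lf^2}n\Bigl(\frac{C^2}\delta+\frac{\kappa+4C}{2\alpha_0}\Bigr).
\]
Let $\rho_0=\min\{\rho_1,\rho_2,\rho_3\}$. None of these constants depends on $d$.

The choice $\gamma=1/M$ gives a simple form. Then $\delta=M/2\ge C/2$, so
$K\le\lf\kappa x$ with $x=\lf/(\alpha_0n)$, and
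$\rho_3\le\lf\kappa(x+\sqrt{x/8})$. Since $\rho_1\le\lf\kappa$, $\kappa\le4M$ and
$\min\{1,x+\sqrt{x/8}\}\le\frac32\sqrt x$, we obtain
\begin{equation}\label{eq:simple}
\rho_0\le M\min\Bigl\{4\lf,\ 18n,\ \frac{6\lf^{3/2}}{\sqrt{\alpha_0n}}\Bigr\}
\qquad\text{for }\gamma=1/M .
\end{equation}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Let $0<\gamma<2/M$ and $\rho>\rho_0$.
\begin{enumerate}
\item[(i)] From every initial state, $z^k$ converges to a point $z^*$ with
$s^*=t^*$, $\nabla L_\rho(z^*)=0$ and $\nabla F(V^*,U^*)=0$. The series
$\sum_k\|\Delta z^k\|$ and $\sum_k\|\nabla L_\rho(z^k)\|$ are finite, and
$\|z^k-z^*\|=O(k^{-\tau})$ for some $\tau>0$.
\item[(ii)] From a standard start, with
$E_0=\frac12\|R\|^2+\frac12\|\Lambda_U^{1/2}U^0\|^2$,
\[
\sum_{k\ge1}\Bigl(\|\Lambda_V^{1/2}\Delta V^k\|^2+2\delta\|\Delta U^k\|^2
+\rho\|\Delta s^k\|^2+\rho\|\Delta w^k\|^2\Bigr)\le\frac{21E_0}{1-\rho_0/\rho}.
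\]
\end{enumerate}
\end{theorem}

\begin{proof}
The starting point is that each row of $V^{k+1}$ solves a ridge regression.
This bounds it regardless of the size of $U^k$ and $s^k$.

\begin{lemma}\label{lem:ridge}
For $k\ge0$, with $G^k=W\odot(U^k(V^{k+1})^\top)-R$,
\begin{gather}
\|V^{k+1}\|^2+\lf\|\Lambda_V^{-1/2}V^{k+1}s^k\|^2\le C,\label{eq:r1}\\
\|G^k\Lambda_V^{-1/2}\|^2\le\kappa,\qquad
\|\Lambda_V^{-1/2}V^{k+1}t^k\|^2\le\frac{\kappa}{4\alpha_0n}.\label{eq:r2}
\end{gather}
Moreover, $0\preceq B^k\preceq\lf CI$, and the Hessian $H_k$ of the quadratic
$L(V^k,\cdot)$ satisfies $0\preceq H_k\preceq MI$.
\end{lemma}

Let $k_0=0$ for a standard start and $k_0=1$ otherwise, so that $y^k=B^ks^k$ for
$k\ge k_0$. We measure the progress of epoch $k+1$ by
\[
D_{k+1}=\tfrac12(A_1^2+A_2^2+A_3^2+A_4^2)+\delta\|\Delta U^{k+1}\|^2
+\tfrac\rho2\|\Delta s^{k+1}\|^2,
\]
where
\begin{align*}
A_1&=\|\Lambda_V^{1/2}\Delta V^{k+1}\|,&
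A_2&=\|U^k(\Delta V^{k+1})^\top\|_W,\\
A_3&=\sqrt{\lf}\,\|\Delta V^{k+1}s^k\|,&
A_4&=\sqrt{\lf}\,\|V^{k+1}\Delta s^{k+1}\|.
\end{align*}

\begin{lemma}\label{lem:descent}
For every $\rho>0$ and $k\ge k_0$,
\begin{gather}
L_\rho(z^{k+1})-L_\rho(z^k)\le-D_{k+1}-\tfrac\rho2\|\Delta t^{k+1}\|^2
+\rho\|r^{k+1}\|^2,\label{eq:descent}\\
\rho^2\|r^{k+1}\|^2\le\rho_1D_{k+1},\label{eq:dual}\\
L_\rho(z^k)=F(V^k,U^k)+\tfrac\rho2\|r^k\|^2-\tfrac12\ip{B^kr^k}{r^k}.
\label{eq:LF}
\end{gather}
\end{lemma}

It remains to absorb the last term of \eqref{eq:descent}. For $\theta<1$, call a
sequence $(P_k)_{k\ge k_0}$ a \emph{$\theta$-potential} if
\begin{enumerate}
\item[(P1)] $P_{k+1}\le P_k-(1-\theta)D_{k+1}$;
\item[(P2)] $P_k\ge\frac14L(V^k,U^k)+\frac\rho{24}\|r^k\|^2$;
\item[(P3)] $|P_k-L_\rho(z^k)|=O(\|\Delta z^k\|^2)$ for $k\ge1$;
\item[(P4)] for a standard start, $P_0\le\frac32E_0$ and
$\sum_{k\ge1}\rho\|r^k\|^2\le9\sum_{k\ge1}D_k+\frac92E_0$.
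\end{enumerate}
Each threshold yields a potential by controlling the increments of a different
vector. These are the multiplier $y^k$, the intermediate multiplier
$\ty^k=y^k+\rho\Delta s^k$, and the fairness gradient $\bar y^k=B^kt^k$.

\begin{lemma}\label{lem:one}
If $\theta=\rho_1/\rho<1$, then $P_k=L_\rho(z^k)$ is a $\theta$-potential.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $\beta=\gamma^2\delta/(2n)$ and
$\zeta^k=\ty^k+\nabla_UL(V^k,U^k)^\top\one$. If $\theta=\rho_2/\rho<1$, then
\[
P_k=L_\rho(z^k)+2\rho\ip{r^k}{\Delta s^k}+\rho\|\Delta s^k\|^2
+\theta\beta\|\zeta^k\|^2
\]
is a $\theta$-potential.
\end{lemma}

\begin{lemma}\label{lem:three}
Let $\varepsilon=2\rho/(\lf C)$. If $\theta=\rho_3/\rho<1$, then
$P_k=L_\rho(z^k)+\frac{1+\varepsilon}\rho\|B^kr^k\|^2$ is a $\theta$-potential.
\end{lemma}

Hence a $\theta$-potential exists with $\theta=\rho_0/\rho$. By (P1) and (P2),
$\sum_{k>k_0}D_k\le P_{k_0}/(1-\theta)$. For a standard start, (P4) bounds the
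series in (ii) by
\[
11\sum_{k\ge1}D_k+\tfrac92E_0\le\frac{21E_0}{1-\theta},
\]
which proves (ii).

We turn to (i). By (P1) and (P2), $L(V^k,U^k)$ and $r^k$ are bounded. So are
$V^k$, $U^k$, $s^k=t^k-r^k$ and $w^k=B^ks^k/\rho$. Put
$\epsilon_k=\|\Delta z^k\|$, and let $c_1,c_2,\dots$ denote positive constants
independent of $k$. By \eqref{eq:dual} and (P1),
\begin{equation}\label{eq:suff}
\epsilon_k^2\le c_1(P_{k-1}-P_k)\qquad(k\ge2).
\end{equation}
Thus $P_k$ decreases to some $P_*$, $\epsilon_k\to0$, and
$L_\rho(z^k)\to P_*$ by (P3). For $k\ge1$, the updates give
\begin{align*}
\nabla_VL_\rho(z^k)&=\nabla_VL_\rho(z^k)
-\nabla_VL_\rho(V^k,U^{k-1},s^{k-1},w^{k-1}),\\
\nabla_UL_\rho(z^k)&=(H_k-I/\gamma)\Delta U^k
+\tfrac\rho n\one(r^k-\Delta s^k)^\top,\\
\nabla_wL_\rho(z^k)&=-\nabla_sL_\rho(z^k)=\rho r^k .
\end{align*}
Since $r^k=\Delta w^k$ and $\nabla L_\rho$ is Lipschitz on bounded sets,
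\begin{equation}\label{eq:grad}
\|\nabla L_\rho(z^k)\|\le c_2\epsilon_k .
\end{equation}

We use the \L ojasiewicz inequality~\cite{Loj}: if $f$ is real analytic near
$\bar z$, there are $\vartheta\in(0,1)$ and $c>0$ with
$|f(z)-f(\bar z)|^\vartheta\le c\|\nabla f(z)\|$ near $\bar z$. The exponent may
be increased after shrinking the neighbourhood. The polynomial $L_\rho$ equals
$P_*$ on the compact set of cluster points of $(z^k)$. A finite cover of that
set gives $\vartheta\in(\frac12,1)$ such that
$|L_\rho(z^k)-P_*|\le c_3\epsilon_k^{1/\vartheta}$ for large $k$. As
$1/\vartheta<2$, (P3) gives $a_k:=P_k-P_*\le c_4\epsilon_k^{1/\vartheta}$. With
$\nu=2\vartheta-1\in(0,1)$, \eqref{eq:suff} now yields
\[
a_k^{1+\nu}\le c_5(a_{k-1}-a_k)\qquad\text{for large }k .
\]
This implies $a_k=O(k^{-1/\nu})$. The claim is trivial if some $a_k$ vanishes.
Otherwise, $a_k^{-\nu}-a_{k-1}^{-\nu}$ is at least
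$\nu a_{k-1}^{-1-\nu}(a_{k-1}-a_k)\ge\nu2^{-1-\nu}/c_5$ when
$a_k\ge a_{k-1}/2$, and at least $(2^\nu-1)a_1^{-\nu}$ when $a_k<a_{k-1}/2$.
By \eqref{eq:suff} and the Cauchy--Schwarz inequality,
\[
\sum_{l=k+1}^{2k}\epsilon_l\le\sqrt{c_1ka_k}=O(k^{-\tau}),\qquad
\tau=\tfrac12(1/\nu-1)>0 .
\]
Summing over dyadic blocks gives $\sum_{l>k}\epsilon_l=O(k^{-\tau})$. Together
with \eqref{eq:grad}, this proves convergence, the rate, both summability
claims, and $\nabla L_\rho(z^*)=0$. The $w$ and $s$ components of the last
equation read $s^*=t^*$ and $y^*=B^*t^*$. Its $V$ and $U$ components then read
$\nabla F(V^*,U^*)=0$.
\end{proof}

Theorem~\ref{thm:main} shows that the single setting $\gamma=1/M$, $\rho=36nM$
works for every fairness weight. For this setting, the smallest of the first $T$
summands in (ii) is at most $42E_0/T$, uniformly in $\lf$. The constants in (i)
may still depend on $\lf$.

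The threshold $\rho_3$ concerns large user bases. For the weights used in the
experiments of~\cite{TA}, namely $\lambda_V^{(j)}=\lambda_2(n_j+\alpha_0n)$ and
$\lambda_U^{(i)}=\lambda_2(\sum_jR_{ij}+\alpha_0m)$, we have
$M\le m/(4\lambda_2)+\lambda_2(1+\alpha_0)m$. If $m,\lambda_2,\alpha_0,\lf$ are
fixed, \eqref{eq:simple} therefore admits any given $\rho>0$ once $n$ is large.

A particular run may have $C_V$ much smaller than $C$, so \eqref{eq:old} need
not imply the hypotheses of Theorem~\ref{thm:main}. The same argument covers
those runs too.

\begin{proposition}\label{prop:run}
Suppose $\|V^k\|^2\le C_V$ and $\|s^k\|^2\le C_s$ for $k\ge1$, and
\[
\gamma<\frac2{(1+\alpha_0)C_V+\bar\lambda_U},\qquad
\theta:=\frac{2\lf^2C_V^2}{\rho^2}
+\frac{8\lf^2C_VC_s}{\rho\underline\lambda_V}<1 .
\]
Then the conclusions of Theorem~\ref{thm:main}(i) hold for this run.
\end{proposition}

Condition \eqref{eq:old} implies both inequalities, with $\theta\le2/3$.
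Appendix~\ref{app:upper} proves the lemmas and the proposition.

\subsection{Tightness Analysis}
We now ask how far the conditions can be relaxed. An \emph{instance with
constant $M$} consists of a feedback matrix and positive weights with
$\kappa/4+\bar\lambda_U=M$.

\begin{theorem}\label{thm:lower}
Fix $M,\alpha_0,\lf,\rho,\gamma>0$. In each of the following cases, there are an
instance with $n$ users and constant $M$, and an initial state, for which
$\|\Delta z^k\|$ does not tend to zero.
\begin{enumerate}
\item[(a)] $\gamma>2/M$, and $n$ is even and sufficiently large.
\item[(b)] $d\ge3$, and for some $q\in\{1,\dots,n\}$,
\begin{equation}\label{eq:lower}
\rho<4Mq\Bigl(\frac{\lf}{\lf+q+\alpha_0n}\Bigr)^2 .
\end{equation}
\end{enumerate}
In case (b), the run is bounded and $\|t^k-s^k\|$ is a positive constant.
\end{theorem}

Appendix~\ref{app:lower} gives the constructions. Case (a) holds for every
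penalty and case (b) for every step size, so neither parameter can compensate
for the other.

\begin{corollary}\label{cor:tight}
Let $d\ge3$, $\lf\ge1$, $\gamma=1/M$ and $\bar\rho=M\min\{4\lf,18n\}$. If
$\rho>\bar\rho$, fiADMM converges for every $\alpha_0>0$, every instance with $n$
users and constant $M$, and every initial state. If $\rho\le\bar\rho/7$, it
fails to converge for some such choice.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and \eqref{eq:simple}. For
the second, take $q=\min\{\lceil\lf\rceil,n\}$. As $\alpha_0\to0$, the right
side of \eqref{eq:lower} tends to $\underline\rho=4Mq\lf^2/(\lf+q)^2$. If
$\lf\le n$, then $1\le q/\lf\le2$ and
$\bar\rho/\underline\rho=(\lf+q)^2/(q\lf)\le9/2$. If $x=\lf/n\ge1$, then
$\bar\rho/\underline\rho=\min\{x,9/2\}(1+1/x)^2\le121/18$. Both ratios are below
$7$, so \eqref{eq:lower} holds for small $\alpha_0$.
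\end{proof}

\section{Conclusion}
fiADMM converges from every initial state under conditions that can be checked
before training. The step size bound $2/M$ is sharp. At $\gamma=1/M$ and for
$\lf\ge1$, the worst-case penalty threshold has order $M\min\{\lf,n\}$. These are
worst-case statements about stationary points. They do not assert global
optimality or certify the tuned settings of~\cite{TA}, and the counterexamples
use specially chosen initial states.

Two gaps remain besides the absolute constant. For fixed $\alpha_0$ and
$\lf\ll\alpha_0n$, our upper and lower bounds scale as $\lf^{3/2}$ and $\lf^2$,
respectively. Also, $\rho_2$ grows like $n/\gamma$ as $\gamma\to0$, and we do not
know whether one penalty can serve all fairness weights and all small step sizes
at once.

\appendix
\section{Proofs for Theorem~\ref{thm:main}}\label{app:upper}
We write $x=x^k$, $x^+=x^{k+1}$ and $\Delta x=x^+-x$ for each sequence.

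\subsection{Proof of Lemma~\ref{lem:ridge}}
Fix an item $j$ and put $x_i=\ip{u_i}{v_j^+}$. The inner product of $v_j^+$ with
the optimality condition of \eqref{eq:V} gives
\begin{equation}\label{eq:normal}
0\le\lambda_V^{(j)}\|v_j^+\|^2+\lf\ip{v_j^+}s^2
=\sum_i(R_{ij}x_i-W_{ij}x_i^2).
\end{equation}
Each summand is at most $R_{ij}/(4(1+\alpha_0))$. Dividing by $\lambda_V^{(j)}$
and summing over $j$ proves \eqref{eq:r1}. By \eqref{eq:normal}, we also have
\[
\frac1{1+\alpha_0}\sum_iG_{ij}^2\le\sum_i\frac{G_{ij}^2}{W_{ij}}
=\sum_i(W_{ij}x_i^2-2R_{ij}x_i)+\frac{n_j}{1+\alpha_0}\le\frac{n_j}{1+\alpha_0}
\]
and
\[
\alpha_0n\ip{v_j^+}t^2\le\alpha_0\sum_ix_i^2\le\sum_iR_{ij}(x_i-x_i^2)
\le\frac{n_j}4 .
\]
The same weighted summation gives \eqref{eq:r2}. Finally, $\|V^k\|^2\le C$ for
all $k\ge0$, which bounds $B^k$. The block of $H_k$ for user $i$ is
$\sum_jW_{ij}v_jv_j^\top+\lambda_U^{(i)}I
\preceq((1+\alpha_0)C+\bar\lambda_U)I=MI$. \qed

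\subsection{Proof of Lemma~\ref{lem:descent}}
The $V$ and $s$ steps minimise quadratics. They decrease $L_\rho$ by exactly
$\frac12(A_1^2+A_2^2+A_3^2)$ and $\frac12A_4^2+\frac\rho2\|\Delta s\|^2$,
respectively. For the $U$ step, note that $\ty^+=y+\rho(t^+-s)$. By
\eqref{eq:U} and $H_{k+1}\preceq MI$,
\[
L(V^+,U^+)-L(V^+,U)\le-\delta\|\Delta U\|^2-\ip{\ty^+}{\Delta t}.
\]
In the same step, $\ip y{t-s}+\frac\rho2\|t-s\|^2$ changes by
$\ip{\ty^+}{\Delta t}-\frac\rho2\|\Delta t\|^2$. The multiplier step adds
$\rho\|r^+\|^2$. Adding these changes proves \eqref{eq:descent}.

Since $y=Bs$ and $y^+=B^+s^+$,
\begin{equation}\label{eq:dy}
\rho r^+=\Delta y=\lf\bigl((V^+)^\top V^+\Delta s+\Delta V^\top V^+s
+V^\top\Delta Vs\bigr).
\end{equation}
Therefore
\[
\|\Delta y\|\le\sqrt{\lf}\,\Bigl(\|V^+\|A_4
+\sqrt{\lf}\,\|\Lambda_V^{-1/2}V^+s\|A_1+\|V\|A_3\Bigr).
\]
By Cauchy--Schwarz, \eqref{eq:r1} and $\|V\|^2\le C$, we get
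$\|\Delta y\|^2\le2\lf C(A_1^2+A_3^2+A_4^2)\le\rho_1D_{k+1}$, which is
\eqref{eq:dual}. Identity \eqref{eq:LF} follows from
$\frac12\ip{Bt}t=\frac12\ip{Bs}s+\ip yr+\frac12\ip{Br}r$. \qed

\subsection{Proof of Lemma~\ref{lem:one}}
By \eqref{eq:dual}, $\rho\|r^+\|^2\le\theta D_{k+1}$. With \eqref{eq:descent},
this gives (P1). It also gives (P4), because $L_\rho(z^0)=E_0$ for a standard
start. Property (P2) follows from \eqref{eq:LF} and
$B\preceq\lf CI\preceq\frac\rho4I$, and (P3) is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:two}}
Let $\xi=\Delta s^k$ be the previous increment, and put
$S_k=2\ip r\xi+\|\xi\|^2$ and $p=t^+-s$. Then
\[
\|r^+\|^2+S_{k+1}=\|p\|^2,\qquad\Delta t=p-r,\qquad\Delta\ty=\rho(p-\xi).
\]
Expanding the squares shows that
\[
\|p\|^2-S_k-\tfrac12\|p-r\|^2=\|p-\xi\|^2-\tfrac12\|p-r-2\xi\|^2 .
\]
Hence \eqref{eq:descent} implies
\begin{equation}\label{eq:shift}
L_\rho(z^+)+\rho S_{k+1}-L_\rho(z)-\rho S_k
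\le-D_{k+1}+\tfrac1\rho\|\Delta\ty\|^2 .
\end{equation}

We bound $\Delta\ty$ through the $U$ step, in which $\lf$ does not appear.
Summing the rows of \eqref{eq:U} gives
$\ty^+=-(\Delta U/\gamma+\nabla_UL(V^+,U))^\top\one$. Consequently
$\zeta^+=((H_{k+1}-I/\gamma)\Delta U)^\top\one$. As
$0\preceq H_{k+1}\preceq(2/\gamma)I$,
\begin{equation}\label{eq:zeta}
\|\zeta^+\|\le\frac{\sqrt n}\gamma\|\Delta U\|,\qquad\text{that is,}\qquad
\beta\|\zeta^+\|^2\le\frac\delta2\|\Delta U\|^2 .
\end{equation}
The formula for $\ty^+$ and the definition of $\zeta$ also give
\[
\Delta\ty=-\tfrac1\gamma\Delta U^\top\one-\zeta
-\bigl(\nabla_UL(V^+,U)-\nabla_UL(V,U)\bigr)^\top\one .
\]
The difference of gradients equals $G\,\Delta V+(W\odot(U\Delta V^\top))V$. By
Lemma~\ref{lem:ridge}, its norm is at most
$\sqrt\kappa A_1+\sqrt{(1+\alpha_0)C}A_2=\sqrt\kappa(A_1+A_2/2)$. Since
$\rho_2=1/\beta+1/\beta+2n\kappa+n\kappa/2$, Cauchy--Schwarz yields
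\begin{equation}\label{eq:dty}
\tfrac1\rho\|\Delta\ty\|^2\le\theta\Bigl(\tfrac\delta2\|\Delta U\|^2
+\beta\|\zeta\|^2+\tfrac12A_1^2+\tfrac12A_2^2\Bigr).
\end{equation}
Combining \eqref{eq:shift}--\eqref{eq:dty}, we obtain
\[
P_{k+1}-P_k\le-D_{k+1}
+\theta\bigl(\delta\|\Delta U\|^2+\tfrac12A_1^2+\tfrac12A_2^2\bigr),
\]
which gives (P1). Property (P3) follows from \eqref{eq:zeta} and
$r^k=\Delta w^k$.

For (P2), write $\ell=L(V,U)$. The function $L(V,\cdot)$ is non-negative with
Hessian at most $MI$, so $\|\nabla_UL(V,U)\|^2\le2M\ell$. Moreover,
$\gamma^2\delta=\gamma-\gamma^2M/2\le1/(2M)$. It follows that
\[
\beta\le\frac1{4nM},\qquad\rho\ge\frac2\beta\ge8nM,\qquad
\theta\beta\ge\frac2\rho,
\]
and $\|\ty\|\le\|\zeta\|+\sqrt{2nM\ell}\le\|\zeta\|+\frac12\sqrt{\rho\ell}$. Thus
\begin{align*}
P_k&=\ell+\tfrac{\lf}2\|Vs\|^2+\ip\ty r
+\tfrac\rho2\bigl(\|r+\xi\|^2+\|\xi\|^2\bigr)+\theta\beta\|\zeta\|^2\\
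&\ge\ell+\tfrac\rho4\|r\|^2+\tfrac2\rho\|\zeta\|^2-\|\zeta\|\|r\|
-\tfrac12\sqrt{\rho\ell}\,\|r\|\\
&\ge\tfrac14\ell+\tfrac\rho{24}\|r\|^2 .
\end{align*}
The last step uses $\|\zeta\|\|r\|\le\frac2\rho\|\zeta\|^2+\frac\rho8\|r\|^2$ and
$\frac12\sqrt{\rho\ell}\|r\|\le\frac34\ell+\frac\rho{12}\|r\|^2$.

For a standard start, $\ty^0=0$, so $\beta\|\zeta^0\|^2\le2nM\beta E_0\le E_0/2$
and $P_0\le\frac32E_0$. From $r^+=\Delta\ty/\rho-\Delta s+\xi$ and
Cauchy--Schwarz,
\[
\rho\|r^+\|^2\le9\Bigl(\tfrac1\rho\|\Delta\ty\|^2+\tfrac\rho4\|\Delta s\|^2
+\tfrac\rho4\|\xi\|^2\Bigr).
\]
By \eqref{eq:zeta} and \eqref{eq:dty}, the sum of the brackets over $k\ge0$ is at
most $\sum_{k\ge1}D_k+\beta\|\zeta^0\|^2$. This proves (P4). \qed

\subsection{Proof of Lemma~\ref{lem:three}}
As in \eqref{eq:dy},
\[
\Delta\bar y=\lf\bigl((V^+)^\top V^+\Delta t+\Delta V^\top V^+t
+V^\top\Delta Vt\bigr).
\]
We have $\|\Delta t\|\le\|\Delta U\|/\sqrt n$ and
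$\|\Delta Vt\|\le\|U\Delta V^\top\|/\sqrt n\le A_2/\sqrt{\alpha_0n}$. By
Lemma~\ref{lem:ridge} and Cauchy--Schwarz,
\[
\|\Delta\bar y\|^2\le\frac{\lf^2}n\Bigl(C\|\Delta U\|
+\sqrt{\frac\kappa{4\alpha_0}}A_1+\sqrt{\frac C{\alpha_0}}A_2\Bigr)^2
\le KD_{k+1}.
\]
Put $e=Br=\bar y-y$, so that $e^++\rho r^+=e+\Delta\bar y$. Since
$0\preceq B^+\preceq\lf CI$, we have $2\rho\ip{e^+}{r^+}\ge\varepsilon\|e^+\|^2$.
Taking squared norms and using Young's inequality gives
\[
(1+\varepsilon)\|e^+\|^2+\rho^2\|r^+\|^2
\le(1+\varepsilon)\|e\|^2+(1+1/\varepsilon)KD_{k+1}.
\]
Because $\rho\ge\sqrt{K\lf C/2}$, we have
$(1+1/\varepsilon)K=K+K\lf C/(2\rho)\le\rho_3$. Hence
\[
\rho\|r^+\|^2\le\frac{1+\varepsilon}\rho\bigl(\|e\|^2-\|e^+\|^2\bigr)
+\theta D_{k+1}.
\]
With \eqref{eq:descent}, this proves (P1). For a standard start, $e^0=0$ and
$P_0=E_0$, so summation proves (P4). Property (P2) follows from \eqref{eq:LF} and
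$\frac12\ip er\le\frac\rho4\|r\|^2+\frac1{4\rho}\|e\|^2$. Property (P3) follows
from $\|e^k\|\le\lf C\|\Delta w^k\|$. \qed

\subsection{Proof of Proposition~\ref{prop:run}}
Replace $M$ by $(1+\alpha_0)C_V+\bar\lambda_U$ in $\delta$ and $D_k$. This number
bounds $H_k$, so \eqref{eq:descent} still holds, with $\delta>0$. For $k\ge1$,
\eqref{eq:dy} gives
\[
\rho\|r^+\|\le\lf C_V\|\Delta s\|
+2\lf\sqrt{C_VC_s/\underline\lambda_V}\,A_1,
\]
and Cauchy--Schwarz yields $\rho\|r^+\|^2\le\theta D_{k+1}$. This replaces
\eqref{eq:dual} and gives (P1) for $P_k=L_\rho(z^k)$. As $\theta<1$ implies
$\lf C_V\le\rho/\sqrt2$, \eqref{eq:LF} gives (P2), and (P3) is trivial. The proof
of Theorem~\ref{thm:main}(i) now applies unchanged. \qed

\section{Proofs for Theorem~\ref{thm:lower}}\label{app:lower}
Unused latent coordinates are set to zero throughout.

\subsection{Proof of Case (a)}
Take one item with which every user interacts, $\lambda_U^{(i)}=M/2$ and
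$\lambda_V^{(1)}=n/(2M)$. Then $\kappa=2M$, so the instance has constant $M$. We
use one latent coordinate. If $\gamma\ge4/M$, then $v^k=s^k=w^k=0$ and
$u_i^k=(-1)^i(1-\gamma M/2)^k$ form a run whose increments do not tend to zero.

Let $2/M<\gamma<4/M$. Define $v>0$ by $(1+\alpha_0)v^2+M/2=2/\gamma$. Take $n$ so
large that $h=2/\gamma+\lf v^2/n<M$, and define $t$ and $\sigma>0$ by
\[
t=\frac vh,\qquad(1+\alpha_0)\sigma^2=\frac M{2h^2}-\frac1{2M}.
\]
Set $v^{k+1}=v$, $u_i^k=t+(-1)^{i+k}\sigma$, $s^k=t$ and $y^k=\lf v^2t$. Equation
\eqref{eq:s} holds, and \eqref{eq:U} reduces to $ht=v$. The optimality condition
of \eqref{eq:V}, divided by $nv$, is
\[
(1+\alpha_0)(t^2+\sigma^2)+\frac{\lf t^2}n+\frac1{2M}=\frac1h .
\]
It holds because $(1+\alpha_0+\lf/n)t^2=(h-M/2)/h^2$. We have obtained a run of
period two. \qed

\subsection{Proof of Case (b)}
\noindent\textbf{Reduction to a linear recurrence.}
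Let $m=n$, and let $R$ be circulant with $q$ ones in each row and column. Put
\[
N=q+\alpha_0n,\qquad\hat\rho=\rho/n,\qquad
\phi=\frac{\gamma\hat\rho}{1+\gamma\hat\rho}\in(0,1).
\]
For real constants $a,e$ and positive constants $b,c,\mu$ chosen below, take
$\lambda_V^{(j)}=cb^2/\hat\rho$ and $\lambda_U^{(i)}=\hat\rho\mu$. This instance
has constant
\begin{equation}\label{eq:Mae}
\mathcal M=\frac{\rho q}{4cb^2}+\hat\rho\mu .
\end{equation}
We seek a run in which every row of $U^k$ is $t^k$, every row of $V^{k+1}$ is
$v^{k+1}=\hat\rho w^{k+1}/b$, and
\begin{equation}\label{eq:inner}
\lf\ip{s^k}{v^{k+1}}=ab,\qquad\lf\ip{s^{k+1}}{v^{k+1}}=b,\qquad
q-N\ip{t^k}{v^{k+1}}=eb .
\end{equation}
Given \eqref{eq:inner}, the first equation of \eqref{eq:s} holds. The remaining
updates become
\begin{equation}\label{eq:linear}
\begin{gathered}
cw^{k+1}=et^k-as^k,\qquad t^{k+1}-s^{k+1}=w^{k+1}-w^k,\\
t^{k+1}-t^k=\phi\,(ew^{k+1}-\mu t^k-w^k-t^k+s^k).
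\end{gathered}
\end{equation}
For $e>a$ and complex $\omega\ne0$, put
\[
T(\omega)=\frac{c\omega-a+a/\omega}{e-a},\qquad
S(\omega)=T(\omega)-1+\frac1\omega .
\]
The sequence $(w^k,t^k,s^k)=\omega^k(1,T(\omega),S(\omega))$ satisfies the first
two equations of \eqref{eq:linear}. It satisfies the third exactly when
\[
\chi(\omega):=(\omega-1+\phi\mu)(c\omega^2-a\omega+a)
-\phi(e-a)(e\omega^2-2\omega+1)=0 .
\]

\medskip\noindent\textbf{A rotating solution.}
We define the other quantities as functions of $(a,e)$, and check afterwards
that they are well defined. Let $c_0=a+\phi(e-a)$, let $c$ be the larger root of
\[
c^2-c_0c+\phi a(e-a)(e-1)=0,
\]
and let $\mu=(e-a)(e-1)/c$. Then $c=c_0-\phi a\mu$, which gives $\chi(1)=0$,
$\chi(0)=-c$ and $\chi'(0)=c+c_0$. As $\chi$ has leading coefficient $c$,
\[
\chi(\omega)=(\omega-1)(c\omega^2-c_0\omega+c).
\]
If $0<c_0<2c$, the quadratic factor has a root $\omega$ with $|\omega|=1$ and
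positive imaginary part. Write $T=T(\omega)$, $S=S(\omega)$ and
$T_1=T(1)=S(1)=c/(e-a)>0$. Identify $\R^3$ with $\R\times\mathbb C$. For $X,Y>0$
and $\sigma=b/\sqrt{\lf\hat\rho}$, the sequences
\begin{gather*}
w^k=\sigma\bigl(\sqrt{X/T_1},\ \sqrt Y\omega^k\bigr),\\
t^k=\sigma\bigl(\sqrt{XT_1},\ \sqrt YT\omega^k\bigr),\qquad
s^k=\sigma\bigl(\sqrt{XT_1},\ \sqrt YS\omega^k\bigr)
\end{gather*}
solve \eqref{eq:linear}. They satisfy \eqref{eq:inner} for all $k$ provided that
\begin{equation}\label{eq:XY}
X+Y\re(S/\omega)=a,\qquad X+Y\re S=1,\qquad
b=\frac q{e+\frac N{\lf}\bigl(X+Y\re(T/\omega)\bigr)} .
\end{equation}
We take \eqref{eq:XY} as the definition of $X$, $Y$ and $b$.

\medskip\noindent\textbf{Choice of the parameters.}
First consider the boundary value $e=1$, with $a$ in the interval
$J=(-\phi/(1-\phi),1)$. There $c=c_0>0$, $\mu=0$ and
$\omega=\exp(\mathrm i\pi/3)$. Since $1-1/\omega=\omega$, we find $T=\phi\omega$
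and $S=-(1-\phi)\omega$. The linear system for $(X,Y)$ in \eqref{eq:XY} is
non-singular, and
\[
X=2-a>0,\qquad Y=\frac{2(1-a)}{1-\phi}>0,\qquad
b=\frac q{1+\frac N{\lf}(X+\phi Y)}\in(0,q).
\]
As $a$ tends to the left end of $J$, $c\to0$, so $\mathcal M(a,1)\to\infty$ by
\eqref{eq:Mae}. As $a\to1$, we have $c\to1$ and $b\to q\lf/(\lf+N)$, so
\[
\mathcal M(a,1)\to\frac{\rho(\lf+N)^2}{4q\lf^2}<M
\]
by \eqref{eq:lower}. Choose $a_1<a_2$ in $J$ with
$\mathcal M(a_1,1)>M>\mathcal M(a_2,1)$.

All the quantities above are well defined and continuous near the compact
segment $[a_1,a_2]\times\{1\}$. Fix $e>1$ so close to $1$ that $0<c_0<2c$ and
$X,Y,b>0$ for all $a\in[a_1,a_2]$, and
$\mathcal M(a_1,e)>M>\mathcal M(a_2,e)$. Now $\mu>0$, so all weights are
positive. The intermediate value theorem gives $a$ with $\mathcal M(a,e)=M$. The
resulting sequences satisfy \eqref{eq:V}--\eqref{eq:s} and hence form a bounded
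run of fiADMM, with
\[
\|\Delta w^k\|=\|t^k-s^k\|=\sigma\sqrt Y\,|1-1/\omega|>0
\]
for every $k\ge1$. \qed

\end{document}
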